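# A short proof of the inconsistency of separable losses for structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give one short argument for the three theorems of Corro (2023), which state that token-separable losses are not Bayes consistent for BIO tagging, dependency parsing and single-root dependency parsing. The argument looks at a single token and never computes the optimal scores. It therefore also applies to per-token losses other than the negative log-likelihood.

## 1 Introduction

Taggers and parsers are often trained as a collection of classifiers, one per word, with well-formedness enforced only at prediction time. Corro (2023) showed that such a model can miss the most probable output even with unlimited data. That proof solves the first-order optimality conditions of each loss. It then tabulates three distributions, over five, three and nine outputs, computes their marginals and compares sums of logarithms.

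We show that these computations can be skipped. If two outputs differ at a single word, the classifier of that word alone decides which one scores higher. It is enough to change which of the two is the most probable output without changing the data that this classifier sees. For each task, all that remains is to name three outputs.

The gap between marginal and joint modes is well known in multi-label classification (Dembczyński et al., 2012). Refuting consistency with two distributions that a loss cannot tell apart is also a standard idea, see for example Nueve et al. (2024). Our two distributions need to agree at one position only. The first is modeled on the three-tree example of Corro (2023), and the passage to the second is the vote-splitting effect familiar from plurality elections.

## 2 Bayes consistency

We fix a sentence of $n$ words and a finite set $Y$ of well-formed outputs. An output $y=(y_1,\dots,y_n)$ gives each word a label, such as a tag or a head. Let $T_i=\{y_i : y\in Y\}$ be the set of possible labels of word $i$. A model returns scores $w=(w_1,\dots,w_n)$, with $w_i\in\mathbb R^{T_i}$. Maximum *a posteriori* (MAP) inference then returns any $y\in Y$ that maximizes

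$$\langle w,y\rangle=\sum_{i=1}^n w_i(y_i).$$

Given a loss $\ell$ and a distribution $p$ over $Y$, the surrogate risk of $w$ is $\mathbb E_{y\sim p}[\ell(w,y)]$. A *mode* of $p$ is an output of maximum probability.

**Definition 1.** A loss is *Bayes consistent* if, for every $p$ and every minimizer $w$ of the surrogate risk, each output of highest score is a mode of $p$.

This is the pointwise setting of Corro (2023), where all measurable scoring functions are allowed. A counterexample for one sentence gives a data distribution on which the loss fails, by putting all the input mass on that sentence.

## 3 Separable losses

A loss is *token-separable* if $\ell(w,y)=\sum_i \ell_i(w_i,y_i)$ for some real-valued functions $\ell_i$. Writing $p_i$ for the distribution of $y_i$, its surrogate risk is

$$\sum_{i=1}^n \mathbb E_{t\sim p_i}[\ell_i(w_i,t)]. \tag{1}$$

The terms share no variable, so $w$ is a minimizer if and only if each $w_i$ minimizes its own term.

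To keep Definition 1 from holding vacuously, we only consider losses whose risk has a minimizer whenever $p$ has full support. The loss studied by Corro (2023) is the separable negative log-likelihood (NLL):

$$\ell_{\mathrm{sep}}(w,y)=-\sum_{i=1}^n\log\operatorname{softmax}(w_i)_{y_i}.$$

It meets this requirement. Indeed, $\sigma=\operatorname{softmax}(w_i)$ ranges over the open simplex, where $-\sum_t p_i(t)\log\sigma_t$ is continuous and, as all $p_i(t)$ are positive, tends to $+\infty$ at the boundary.

**Theorem 1.** *Suppose that $Y$ contains distinct outputs $a,b,c$ such that $a$ and $b$ differ only at position $j$, and $b_j=c_j$. Then no token-separable loss is Bayes consistent.*

*Proof.* Define $p$ and $q$ by drawing one of eight equally likely tickets,

$$\begin{aligned} p:&\quad a\ \ a\ \ a\ \ b\ \ b\ \ c\ \ c\ \ \ast\\ q:&\quad a\ \ a\ \ a\ \ b\ \ b\ \ b\ \ b\ \ \ast \end{aligned}$$

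where $\ast$ stands for a uniformly random element of $Y$ and ensures full support. The only mode of $p$ is $a$, and the only mode of $q$ is $b$.

Let $v$ and $w$ minimize the surrogate risk under $p$ and $q$, respectively. As $b_j=c_j$, we have $p_j=q_j$, so by Equation 1 we can choose $v_j=w_j$. As $a$ and $b$ differ only at position $j$, it follows that

$$\langle v,a\rangle-\langle v,b\rangle=\langle w,a\rangle-\langle w,b\rangle .$$

Consistency would make the left side positive and the right side negative. ∎

The next two remarks relate this result to the exact formulation of Corro (2023).

**Ties.** The 0-1 loss of that paper is zero on the whole set $M$ of outputs of highest score. Reaching the Bayes risk $1-\max_y p(y)$ then means that $p(M)=\max_y p(y)$. For our $p$, the number $8p(M)$ is an integer plus $|M|/|Y|$, so this equality forces $M$ to consist of the mode alone. The same holds for $q$. Hence the proof is also valid under that convention.

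**Which distribution fails.** The proof does not need to know this, but for $\ell_{\mathrm{sep}}$ it is easy to tell. Gibbs' inequality states that, for a distribution $\mu$, the cross-entropy $-\sum_t\mu_t\log\sigma_t$ is minimized over distributions $\sigma$ exactly at $\sigma=\mu$ (Cover and Thomas, 2006, Theorem 2.6.3). Every minimizer $v$ thus satisfies $\operatorname{softmax}(v_j)=p_j$. Since $p(b)+p(c)>1/2$, the label $b_j$ is more probable than $a_j$. So every minimizer under $p$ scores $b$ strictly above the mode $a$.

## 4 Named-entity recognition

**Problem definition.** In BIO tagging (Ratinov and Roth, 2009), $Y$ is the set of sequences in $\{\mathrm B,\mathrm I,\mathrm O\}^n$ in which every I comes directly after a B or an I.

**Separable loss.** The loss $\ell_{\mathrm{sep}}$ applies a softmax to the tags of each word, with I excluded for the first word.

**Theorem 2.** *For BIO tagging with $n\ge2$, no token-separable loss is Bayes consistent. In particular, $\ell_{\mathrm{sep}}$ is not.*

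*Proof.* Apply Theorem 1 with $j=2$ to $a=\mathrm{BI}$, $b=\mathrm{BO}$ and $c=\mathrm{OO}$, tagging any further word O. ∎

## 5 Syntactic dependency parsing

**Problem definition.** The label $y_i\in\{0,\dots,n\}\setminus\{i\}$ is now the head of word $i$, where $0$ is an artificial root. An output is well formed if the arcs $y_i\to i$ form a spanning arborescence rooted at $0$. In the single-root variant, exactly one word has head $0$.

**Separable loss.** Here $\ell_{\mathrm{sep}}$ is the head selection loss (Zhang et al., 2017). It applies a softmax to the candidate heads of each word, including $0$.

**Theorem 3.** *For dependency parsing with $n\ge2$, and for single-root dependency parsing with $n\ge3$, no token-separable loss is Bayes consistent. In particular, $\ell_{\mathrm{sep}}$ is not.*

*Proof.* Apply Theorem 1 with $j=2$ to the trees

$$a:\ r\to1\to2,\qquad b:\ 1\leftarrow r\to2,\qquad c:\ r\to2\to1 .$$

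In the first case, take $r=0$. In the single-root case, take $r=3$ and add the arc $0\to3$. Attach any further word to word $1$. ∎

Note that enlarging $Y$ preserves the hypothesis of Theorem 1. Theorems 2 and 3 therefore also hold with several mention types and with labeled arcs.

## 6 Conclusion

We derived Theorems 2, 3 and 4 of Corro (2023) from one comparison at one token. Our statements cover the sentence lengths of the original examples and all greater lengths, and they assume neither convexity nor differentiability of the per-token losses.

For long sentences, there is another known obstacle: a convex surrogate calibrated for the 0-1 loss needs at least $|Y|-1$ scores (Ramaswamy and Agarwal, 2016). That bound applies equally to the non-separable NLL, whereas our argument rests on separability itself. Corro (2023) also observed, on two of the three examples, that the non-separable NLL succeeds where $\ell_{\mathrm{sep}}$ fails. This observation is not part of the inconsistency theorems, but we prove it for all three tasks in Appendix A.

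## Limitations

The original proofs are already elementary, and what we remove is their computation. Like them, our argument assumes unrestricted scoring functions, MAP inference and exact-match evaluation. It does not address attachment score or span-level F-measure, nor how often the failure occurs on real corpora.

## A Comparison with the non-separable loss

The non-separable NLL (Lafferty et al., 2001) is the loss $-\log P_w(y)$, where $P_w(y)\propto\exp\langle w,y\rangle$ is normalized over $Y$.

**Theorem 4.** *In each setting of Theorems 2 and 3, there is a distribution with full support and a unique mode on which every minimizer of the non-separable NLL risk predicts the mode, and no minimizer of the $\ell_{\mathrm{sep}}$ risk does. Both risks have minimizers.*

*Proof.* Take $a,b,c$ as in Section 4 or 5. The only other sequence with $y_i\in\{a_i,b_i,c_i\}$ for all $i$ is $(c_1,a_2,\dots,a_n)$. It is not in $Y$, because it begins with OI or has a cycle between words 1 and 2.

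Set $\theta_i(b_i)=\theta_i(c_i)=0$ for all $i$, set $\theta_2(a_2)=\log(3/2)$, and set all remaining scores to $-K$. Every output other than $a,b,c$ uses a score $-K$. So, as $K\to\infty$, the probabilities of $a,b,c$ under $P_\theta$ tend to $3/7$, $2/7$ and $2/7$. Fix $K$ large enough that $a$ is the only mode and $P_\theta(b)+P_\theta(c)>1/2$, and take $P_\theta$ as the data distribution.

By Gibbs' inequality, the minimizers of the non-separable risk are the scores $w$ with $P_w=P_\theta$. They include $\theta$, and they all rank $a$ strictly first. The $\ell_{\mathrm{sep}}$ risk has a minimizer because $P_\theta$ has full support. By the argument in the last remark of Section 3, all its minimizers score $b$ strictly above $a$. ∎
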